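# Square Roots plus Independent Noise: Optimal Multi-Epoch Private Training for Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal error of multi-epoch differentially private training is known only for particular optimizers, and only among Gaussian matrix mechanisms. We determine it for every linear optimizer when a public batch schedule is chosen together with the noise. For every workload and every number of epochs $k$, the optimal error lies between the maximum and the sum of two explicit quantities: the full-batch error, and the one-epoch error divided by $\sqrt k$. Neither bound can be improved. The upper bound is achieved by a new factorization, Diagonal plus Inverse Square Root (DISR). In high dimension and with enough data, the lower bound holds for all private algorithms with a public access pattern, including nonlinear and biased ones that choose their batches adaptively. For ordinary training with equal, unweighted batches, we determine the optimal error over all data orders within a factor of 9.

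## 1 Introduction

Training on sensitive data draws on two budgets, privacy and computation. *Differential Privacy* (DP) controls the first by adding noise to clipped gradients (Abadi et al., 2016). The second is measured in passes over the data. A basic question is how much accuracy each further pass can buy at a fixed privacy level.

We study this question for the *Matrix Factorization Mechanism*, which correlates the noise across steps (Li et al., 2015; Kairouz et al., 2021; Denisov et al., 2022). The optimizer is described by a *workload matrix* $A$, and the mechanism by a factorization $A=BC$. Choquette-Choo et al. (2023a,b) extended the mechanism to repeated participation, and Kalinin and Lampert (2024) proved error bounds for SGD. Kalinin et al. (2025) then found the optimal rate $\Theta(\sqrt k\log n+k)$ for $n$ steps of SGD with $k$ separated participations. They attain it with the Banded Inverse Square Root (BISR).

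Later work treats further workloads one at a time: learning rate schedules (Kalinin and Andersson, 2025), running means (Kalinin et al., 2026b), and unbounded prefix sums (Andersson et al., 2026). These analyses use the structure of the particular matrix. Their multi-epoch lower bounds take the participation rule as given and apply only to factorizations. They leave open what happens for other optimizers, and whether other batch sizes, data orders or algorithms could do much better.

In this work, we show that the two terms in the rate of BISR are an instance of **a law that holds for every workload**. Let $\mathcal E_k(A)$ be the least error achievable with $k$ gradient evaluations per example. Then

$$\max\Big\{\mathcal E_{\rm full}(A),\frac{\mathcal E_{\rm one}(A)}{\sqrt k}\Big\}\;\le\;\mathcal E_k(A)\;\le\;\mathcal E_{\rm full}(A)+\frac{\mathcal E_{\rm one}(A)}{\sqrt k},\tag{1}$$

where $\mathcal E_{\rm full}$ and $\mathcal E_{\rm one}$ are the optimal full-batch and one-epoch errors. There are no hidden constants. As in the theory of BISR, the schedule is public, so privacy does not rely on amplification by sampling.

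Our main contributions are:

1. We introduce the **Diagonal plus Inverse Square Root (DISR)** factorization and use it to prove (1). We prove the same law for the sensitivity of every matrix $C$, so it does not depend on the error measure.
2. We prove a matching lower bound for **all private algorithms with a public access pattern** and the same number of gradient evaluations.
3. For **equal, unweighted batches**, we determine the best data order up to an absolute constant, and we bound the sensitivity under public random reshuffling.
4. We obtain the optimal rate for SGD **uniformly in momentum and weight decay**. We also show that for general workloads both the cyclic order and banded matrices can lose a factor $\Omega(\sqrt k)$.

## 2 Background

### 2.1 Matrix Factorization

There are $N$ examples and $n$ steps. Example $u$ has a matrix $G_u\in\mathbb R^{n\times d}$ of clipped gradients, with rows of norm at most 1. The optimizer maps a stream $X$ of aggregated gradients to the iterates $AX$. We assume only that $A\in\mathbb R^{n\times n}$ is invertible. All errors depend on $A$ through $A^\top A$, so tall workloads of full column rank are also covered.

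Each example has a public weight vector $w_u\in\mathbb R^n_{\ge0}$, and its gradient is evaluated only at the steps of nonzero weight. The mechanism releases

$$A(X+C^{-1}Z),\qquad X=\frac1N\sum_u\operatorname{diag}(w_u)G_u,$$

where $Z$ has i.i.d. centered Gaussian entries. We write $B=AC^{-1}$ and $\Sigma=(C^\top C)^{-1}$, so that $\|B\|_F^2=\operatorname{tr}(A\Sigma A^\top)$. The columns of $A$ and $C$ are $a_i$ and $c_i$. A rectangular $C$ can be replaced by a square lower triangular matrix with the same $C^\top C$, without increasing $\|B\|_F$.

The *sensitivity* of $C$ for the weights $w$ is

$$\operatorname{sens}_w(C)=\sup_G\|C\operatorname{diag}(w)G\|_F .$$

The supremum is over all $G$ with rows of norm at most 1, in any dimension; $d=n$ suffices. For $S\subseteq[n]$ we write $\operatorname{sens}_S$ when $w=\mathbf 1_S$.

**Definition 1 (Schedule).** For an integer $1\le k\le n$, a *$k$-epoch schedule* is a finitely supported distribution of $w\in\mathbb R^n_{\ge0}$ with $\mathbb Ew=\mathbf 1$ and $\mathbb E|\operatorname{supp}w|\le k$. We set

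$$\Delta_k(C)=\inf_{\text{schedules}}\ \max_w\operatorname{sens}_w(C),\qquad \mathcal E_k(A)=\inf_{A=BC}\frac{\|B\|_F}{\sqrt n}\,\Delta_k(C).$$

The condition $\mathbb Ew=\mathbf 1$ gives each step the scale of a full-batch average. The definition allows any data order, any batch sizes and any importance weights.

**Minimum separation.** Let $n=kb$. We write $\mathcal E^{\rm sep}(A)$ for the infimum of $n^{-1/2}\|B\|_F\max_S\operatorname{sens}_S(C)$, where $S$ ranges over sets whose elements are at least $b$ apart. This is the quantity studied by Kalinin et al. (2025). It sums gradients over a batch, so it should be compared with $\mathcal E_k/b$. The cyclic order is a schedule with $w=b\mathbf 1_S$ and $S$ separated, hence $\mathcal E_k\le b\,\mathcal E^{\rm sep}$.

### 2.2 Privacy Guarantees

Two datasets are neighbors if one is obtained from the other by setting a single $G_u$ to zero. Suppose that $\operatorname{sens}_{w_u}(C)\le\Delta$ for all $u$. Noise of standard deviation $\Delta/(N\sqrt{2\rho})$ then gives $\rho$-zero-concentrated DP, or $\rho$-zCDP (Bun and Steinke, 2016), even when all weights are published. The guarantee extends to adaptively chosen gradients (Denisov et al., 2022, Theorem 2.1; Choquette-Choo et al., 2023a).

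**Optimal factorization.** With no limit on computation, factorization mechanisms are nearly optimal among all private mechanisms on large datasets (Edmonds et al., 2020), and among unbiased ones (Nikolov and Tang, 2024). Menart and Nikolov (2025) bound the number of gradient evaluations needed for a different task, private convex optimization.

Two recent results are close to parts of ours. Kalinin et al. (2026a) find the optimal full-batch factorization for prefix sums. Kalinin et al. (2026c, Lemma 1) give a two-term estimate of the sensitivity under minimum separation, for Toeplitz matrices with non-negative, non-increasing coefficients.

## 3 Diagonal plus Inverse Square Root Factorization

We first prove a lower bound (Theorem 1), then define DISR (Definition 2) and show that it matches the bound (Theorem 2). Theorem 3 extends the lower bound beyond factorizations. The relevant quantities are

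$$\Delta_{\rm full}(C)=\operatorname{sens}_{\mathbf 1}(C),\qquad\Delta_{\rm one}(C)=\sum_i\|c_i\|,$$

$$\mathcal E_{\rm full}(A)=\frac1{\sqrt n}\sum_i\|a_i\|,\qquad\mathcal E_{\rm one}(A)=\frac1{\sqrt n}\min_p\|AP^{-1/2}\|_* .\tag{2}$$

Here $p$ ranges over positive probability vectors, $P=\operatorname{diag}(p)$, and $\|\cdot\|_*$ is the nuclear norm. The objective in (2) equals $\operatorname{tr}\big((A^{-\top}PA^{-1})^{-1/2}\big)$. It is convex in $p$ and diverges at the boundary of the simplex, so the minimum is attained.

**Theorem 1 (Lower Bound for All Schedules).** *For all $A$, $C$ and $k$,*

$$\Delta_k\ge\max\{\Delta_{\rm full},\Delta_{\rm one}/\sqrt k\},\qquad \mathcal E_k\ge\max\{\mathcal E_{\rm full},\mathcal E_{\rm one}/\sqrt k\}.$$

*Moreover, $\mathcal E_1=\mathcal E_{\rm one}$ and $\mathcal E_n=\mathcal E_{\rm full}$.*

*Proof sketch.* Convexity of the sensitivity gives the first term, and orthogonal gradients give the second. These steps extend the two lower bound arguments of Kalinin et al. (2025). ∎

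**Definition 2 (DISR).** Let $p$ attain the minimum in (2), and let $H=(P^{-1/2}A^\top AP^{-1/2})^{1/2}$. In DISR, $C^{-1}$ is the lower triangular Cholesky factor of

$$\Sigma=\operatorname{diag}(\|a_1\|,\dots,\|a_n\|)^{-1}+\frac1{\sqrt k}\,P^{-1/2}H^{-1}P^{-1/2}.\tag{3}$$

For uniform $p$, the second term is $\sqrt{n/k}\,(A^\top A)^{-1/2}$, a multiple of the covariance behind the singular value bound of Li and Miklau (2013). BISR controls repeated participation by truncating an inverse square root. DISR instead adds independent noise to one. Algorithm 1 gives the accompanying schedule.

> **Algorithm 1: Public schedule for given $C$ and $p$**
>
> 1. Let $\pi$ be the law of $w=\sum_{j=1}^k e_{i_j}/(kp_{i_j})$, where $i_1,\dots,i_k$ are i.i.d. with law $p$.
> 2. Set $\Delta=\mathbb E_\pi\operatorname{sens}_w(C)$.
> 3. For each example $u$ independently, draw $w$ with probability $\pi(w)\operatorname{sens}_w(C)/\Delta$.
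> 4. Publish $w_u=w\,\Delta/\operatorname{sens}_w(C)$.

The factors in steps 3 and 4 cancel in expectation, so $\mathbb Ew_u=\mathbf 1$. Every example is used at most $k$ times and has sensitivity exactly $\Delta$.

**Theorem 2 (DISR Approximation Error).**

*(a) For every workload, DISR with Algorithm 1 satisfies*

$$\frac{\|B\|_F}{\sqrt n}\,\Delta\le\mathcal E_{\rm full}(A)+\frac{\mathcal E_{\rm one}(A)}{\sqrt k}.$$

*(b) For every invertible $C$, Algorithm 1 with $p_i\propto\|c_i\|$ satisfies*

$$\Delta\le\Delta_{\rm full}(C)+\frac{\Delta_{\rm one}(C)}{\sqrt k}.$$

*Proof sketch.* The worst-case gradients may depend on the whole published pattern, so a variance computation does not suffice. We reveal the $k$ sampled steps one at a time and subtract a rank-one matrix from $\Sigma$ for each. The diagonal part of $\Sigma$ is added in $k$ installments, which make the inverse of the remainder a matrix supermartingale. This certifies the bound for all gradients at once (Lemma 1). ∎

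The proof uses the barrier method of Batson et al. (2012). Controlling a barrier in expectation is an idea found in Srivastava and Vershynin (2013) and Cohen et al. (2016). For scalar gradients and independently selected columns, symmetrization gives an estimate of the same shape as (b) with a larger constant (Bourgain and Tzafriri, 1987; Tropp, 2009).

**Corollary 1 (Optimal Multi-Epoch Error).** *The bounds (1) hold for every workload and every $k$. Both are sharp, even when the two terms are asymptotically equal: there are such workloads for which $\mathcal E_k$ is the maximum of the terms, and others for which it is $1-o(1)$ times their sum.*

Every optimizer therefore has a **critical number of epochs**,

$$k^*=(\mathcal E_{\rm one}/\mathcal E_{\rm full})^2\in[1,n].$$

For $k\ll k^*$ the optimal error is $(1+o(1))\mathcal E_{\rm one}/\sqrt k$. For $k\gg k^*$ it is $(1+o(1))\mathcal E_{\rm full}$, and further computation does not help.

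Theorems 1 and 2(b) also determine the required noise scale within a factor of 2 for *every* noise correlation. They thus apply to any measure of accuracy. This is useful because mean squared error does not always predict model quality (Kalinin et al., 2025).

**Beyond factorizations.** A *$k$-epoch algorithm* reads at most $kN$ rows of $G_1,\dots,G_N$ and outputs $Y\in\mathbb R^{n\times d}$. It may be randomized, and each choice of row may depend on everything read before. Let $Q\subseteq[N]\times[n]$ be the set of rows read. We require the pair $(Q,Y)$ to be $\rho$-zCDP. With $\bar G=\frac1N\sum_uG_u$, the minimax error is

$$\mathcal R_k(A)=\inf_{\text{algorithms}}\ \sup_{G_1,\dots,G_N}\Big(\frac1n\,\mathbb E\|Y-A\bar G\|_F^2\Big)^{1/2}.$$

This includes the sampling error as well as the privacy noise.

**Theorem 3 (Optimality among All Algorithms).** *Let*

$$\tau=\frac{\sqrt d}{N\sqrt{2\rho}},\qquad\xi=\frac{n^2\tau^2}{k},\qquad\epsilon_0=2\xi^{1/5}+\sqrt{2\rho}\,\Big(\sqrt{\frac Nd}+\frac Nd\Big).$$

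*For every workload,*

$$(1-\epsilon_0)\max\Big\{\mathcal E_{\rm full},\frac{\mathcal E_{\rm one}}{\sqrt k}\Big\}\le\frac{\mathcal R_k(A)}{\tau}\le\sqrt{1+\frac{2\rho N}d}\,\Big(\mathcal E_{\rm full}+\frac{\mathcal E_{\rm one}}{\sqrt k}\Big).$$

*Proof sketch.* We draw Gaussian gradients around a random mean. An accurate output must correlate with the individual examples, and privacy limits each correlation. A row that is not read contributes nothing, which produces the factor $1/\sqrt k$. ∎

This follows the fingerprinting and score attack approach (Bun et al., 2014; Cai et al., 2023), with a test that depends on the realized batch sizes.

For fixed $\rho$ and $N\ll d\ll kN^2/n^2$, DISR is thus within a factor $2+o(1)$ of every $k$-epoch algorithm, uniformly in $A$. If also $k\ll k^*$ or $k\gg k^*$, the factor is $1+o(1)$. The condition $d\gg N$ makes the sampling error negligible. Some bound on $\xi$ is necessary: for $A=I$ we have $\tau\mathcal E_{\rm one}/\sqrt k=\sqrt\xi$, whereas the output $Y=0$ has error at most 1.

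## 4 From Weighted Schedules to Ordinary Epochs

In practice one often wants equal batches without weights. Let $n=kb$, and split $[n]$ into $k$ consecutive epochs of length $b$. A *pattern* is a set containing one step from each epoch. An *order* is a partition of $[n]$ into patterns $S_1,\dots,S_b$, where batch $r$ is used at the steps in $S_r$. The sensitivity of the order is $\max_r\operatorname{sens}_{S_r}(C)$.

**Theorem 4 (Optimal Data Order).** *For an invertible $C$, let*

$$\kappa=\max_i\|c_i\|,\qquad m=\frac{\|C\|_F}{\sqrt b}+\frac{\Delta_{\rm full}(C)}b .$$

*(a) Every order has sensitivity at least $\max\{\kappa,\ \|C\|_F/\sqrt b,\ \Delta_{\rm full}(C)/b\}$.*

*(b) Some order has sensitivity at most $3\max\{\kappa,\sqrt2\,m\}$.*

*(c) With probability at least $1-\delta$, a uniformly random order has sensitivity at most $m+\sqrt{2\kappa m\ell}+\frac23\kappa\ell$, where $\ell=\log(b/\delta)$.*

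*Proof sketch.* Lemma 1 bounds the mean squared sensitivity of a random pattern by $m^2$. Concentration gives (c). For (b), we cut each pattern of large sensitivity into small pieces and interleave the pieces with patterns of small sensitivity. ∎

If examples are reshuffled individually, (c) holds with $\ell=\log(N/\delta)$. When the columns of $C$ have comparable norms, the bound in (c) is $(1+o(1))m$ once $k\gg\ell^2$. Part (b) is an analogue, for sensitivity, of the spectral partition theorem of Marcus et al. (2015). Our proof does not use that theorem.

Let $\mathcal E^{\rm ord}(A)$ be the infimum of $n^{-1/2}\|B\|_F\max_r\operatorname{sens}_{S_r}(C)$ over all orders and factorizations. Let $\gamma_F(A)=\min_{A=BC}\|B\|_F\max_i\|c_i\|$ be the factorization norm for single participation (Edmonds et al., 2020; Henzinger et al., 2023).

**Corollary 2 (Optimal Error with Equal Batches).** *For every workload, $\Phi(A)\le\sqrt n\,\mathcal E^{\rm ord}(A)\le9\,\Phi(A)$, where*

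$$\Phi(A)=\max\Big\{\gamma_F(A),\ \frac{\|A\|_*}{\sqrt b},\ \frac1b\sum_i\|a_i\|\Big\}.$$

## 5 Examples

**Momentum and weight decay.** SGD with weight decay $\alpha$ and momentum $\beta$ has the lower triangular Toeplitz workload $A_{\alpha,\beta}$ with generating function $1/((1-\alpha z)(1-\beta z))$. Kalinin et al. (2025) treat $\alpha=1$ and $\alpha<1$ separately, with constants that depend on the parameters. For $\alpha=1$ their proof carries a factor $(1-\beta)^{-4}$. Evaluating (2) gives one formula for all cases.

**Corollary 3 (Uniform Rate for SGD).** *Let $0\le\beta\le\alpha\le1$ and $n\ge3$. Put $T_\alpha=\min\{n,\frac1{1-\alpha}\}$ and $T_\beta=\min\{n,\frac1{1-\beta}\}$. With absolute constants,*

$$\mathcal E_{\rm full}(A_{\alpha,\beta})=\Theta\big(T_\beta\sqrt{nT_\alpha}\big),\qquad\mathcal E_{\rm one}(A_{\alpha,\beta})=\Theta\Big(nT_\beta\log\frac{2T_\alpha}{T_\beta}\Big).$$

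*For $n=kb$, both $\mathcal E_k/b$ and $\mathcal E^{\rm sep}$ are*

$$\Theta\Big(T_\beta\sqrt k\,\log\frac{2T_\alpha}{T_\beta}+T_\beta\,k\sqrt{\frac{T_\alpha}n}\Big).$$

At $\alpha=1$, $\beta=0$ this is $\sqrt k\log n+k$. For SGD, then, minimum separation costs only a constant factor. In the regime of Theorem 3, no $k$-epoch algorithm improves on this rate.

**Limits of cyclic orders and banded matrices.** Other workloads behave differently.

**Proposition 1.** *For every $k$ and all sufficiently large $b$, there are invertible lower triangular workloads $A$ and $A'$ of size $n=kb$ such that:*

*(a) With the cyclic order, every factorization of $A$ has error at least $\frac{\sqrt k}{10}\,\mathcal E^{\rm ord}(A)$.*

*(b) Under minimum separation, every factorization of $A'$ with a $b$-banded lower triangular $C$ has error at least $\frac{\sqrt k}{3}\,\mathcal E^{\rm sep}(A')$.*

Part (a) shows that a general law requires the freedom to choose the order. Part (b) shows that the conjecture of Kalinin et al. (2025), that bandwidth $b$ always suffices for optimality, fails for general workloads. It does not decide the conjecture for $A_{\alpha,\beta}$.

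## 6 Discussion

With a public schedule, the $k$-epoch problem reduces to its two extreme cases, one epoch and full batch. Adding the optimal noise covariances of these cases gives a mechanism within a factor of 2 of the optimum for every linear optimizer.

The covariance (3) is dense in general, but the reduction itself needs no noise memory. If a one-epoch mechanism has covariance $\Sigma_1$ and $\Delta_{\rm one}\le1$, then (5) below shows that $2nI+2\Sigma_1/k$ has $\Delta_k\le1$. Any low-memory one-epoch mechanism thus yields a $k$-epoch mechanism with the same noise buffers.

Our lower bounds concern estimating the workload, not the final training loss. They do not cover amplification by secret sampling (Choquette-Choo et al., 2024; Dong and Ganesh, 2026). We have not evaluated DISR experimentally. We leave open whether Theorem 4(b) can be improved to $m+O(\kappa)$.

## Key Inequalities and Relationships

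**(K1)** $\|BC\|_*\le\|B\|_F\|C\|_F$, and $\operatorname{tr}M\le\|M\|_*$ for square $M$.

**(K2)** For $x,y>0$, $\min_{0<\theta<1}\big(x^2/\theta+y^2/(1-\theta)\big)=(x+y)^2$. Stacking two factorizations with weights $\sqrt\theta$ and $\sqrt{1-\theta}$ therefore shows that $\gamma_F$ is subadditive, and hence a norm.

**(K3)** By duality,
$$\operatorname{sens}_w(C)=\max_{\|U\|_F\le1}\sum_iw_i\|U^\top c_i\|.$$
So the sensitivity is convex, positively homogeneous and monotone in $w\ge0$. Taking $G=I$ in its definition gives $\operatorname{sens}_w(C)^2\ge\sum_iw_i^2\|c_i\|^2$.

**(K4)** If $\lambda_j>0$ and $\sum_jv_jv_j^\top/\lambda_j\preceq\Sigma$, then $\|C\sum_jv_jg_j^\top\|_F^2\le\sum_j\lambda_j$ whenever all $\|g_j\|\le1$. Indeed, the matrix with columns $Cv_j/\sqrt{\lambda_j}$ has operator norm at most 1, and it multiplies the matrix with rows $\sqrt{\lambda_j}\,g_j^\top$.

**(K5)** We have $\operatorname{sens}_S(C)^2=\max\{\langle(C^\top C)_{SS},W\rangle:W\succeq0,\ W_{ii}\le1\}$. By strong semidefinite duality, there is a diagonal $D^S\succeq(C^\top C)_{SS}$ with $\operatorname{tr}D^S=\operatorname{sens}_S(C)^2$. It follows that $\operatorname{sens}_J(C)^2\le\sum_{i\in J}D^S_{ii}$ for every $J\subseteq S$.

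## A Proofs

### A.1 Proof of Theorem 1

Fix a schedule, and let $\Delta=\max_w\operatorname{sens}_w(C)$. By convexity, $\Delta\ge\operatorname{sens}_{\mathbb Ew}(C)=\Delta_{\rm full}$.

Let $q_i=\Pr[w_i\ne0]$, so that $\sum_iq_i\le k$. Since $\mathbb Ew_i=1$, Cauchy–Schwarz gives $\mathbb Ew_i^2\ge1/q_i$. By (K3) and Cauchy–Schwarz again,

$$\Delta^2\ge\sum_i\frac{\|c_i\|^2}{q_i}\ge\frac{\Delta_{\rm one}^2}k.\tag{4}$$

Let $L$ have rows $a_i^\top/\|a_i\|$, and let $p_i=\|c_i\|/\Delta_{\rm one}$. By (K1),

$$\|B\|_F\Delta_{\rm full}\ge\|B\|_F\|CL\|_F\ge\operatorname{tr}(AL)=\sum_i\|a_i\|,$$

$$\|B\|_F\Delta_{\rm one}=\|B\|_F\|CP^{-1/2}\|_F\ge\|AP^{-1/2}\|_* .$$

This proves the bound on $\mathcal E_k$.

For $k=n$, equality holds with $w=\mathbf 1$ and $C=\operatorname{diag}(\|a_i\|^{1/2})$.

For $k=1$, take $w=e_i\Delta_{\rm one}/\|c_i\|$ with probability $\|c_i\|/\Delta_{\rm one}$. This schedule has sensitivity $\Delta_{\rm one}$. Now let $P$ and $H$ be as in Definition 2, and take $\Sigma=P^{-1/2}H^{-1}P^{-1/2}$. Then $\|B\|_F^2=\operatorname{tr}H$ and $\Delta_{\rm one}^2\le\|CP^{-1/2}\|_F^2=\operatorname{tr}H$. Since $\operatorname{tr}H=\sqrt n\,\mathcal E_{\rm one}$, equality follows. ∎

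### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 1 (Sensitivity of a Random Pattern).** *Let $v_1,\dots,v_k$ be independent, finitely supported random vectors of the form $v_j=\omega_je_{i_j}$ with $\omega_j>0$. Suppose that $w=\sum_jv_j$ has mean $\mathbf 1$. If $\Sigma\succeq D^{-1}+\Gamma$, where $D\succ0$ is diagonal and $\Gamma\succ0$, then*

$$\mathbb E\operatorname{sens}_w(C)^2\le\operatorname{tr}D+\sum_j\mathbb E\,v_j^\top\Gamma^{-1}v_j .$$

*Proof.* Put $\mu_j=\omega_jD_{i_ji_j}$ and $T_j=\mathbb E[v_jv_j^\top/\mu_j]=\operatorname{diag}(\mathbb Ev_j)D^{-1}$. Since $\mathbb Ew=\mathbf 1$,

$$\sum_jT_j=D^{-1},\qquad\sum_j\mathbb E\mu_j=\operatorname{tr}D.$$

Starting from $M_0=\Gamma$, define

$$R_j=(M_{j-1}+T_j)^{-1},\qquad\lambda_j=\mu_j+v_j^\top R_jv_j,\qquad M_j=M_{j-1}+T_j-\frac{v_jv_j^\top}{\lambda_j}.$$

The Sherman–Morrison formula gives

$$M_j^{-1}=R_j+\frac{R_jv_jv_j^\top R_j}{\mu_j},$$

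so every $M_j$ is positive definite, by induction. The matrix $R_j$ depends only on $v_1,\dots,v_{j-1}$. Hence

$$\mathbb E[M_j^{-1}\mid v_1,\dots,v_{j-1}]=R_j+R_jT_jR_j\preceq M_{j-1}^{-1}.$$

The last step follows from the resolvent identity

$$M_{j-1}^{-1}=R_j+R_jT_jR_j+R_jT_jM_{j-1}^{-1}T_jR_j.$$

Therefore $\mathbb ER_j\preceq\mathbb EM_{j-1}^{-1}\preceq\Gamma^{-1}$. Since $R_j$ is independent of $v_j$,

$$\mathbb E\lambda_j\le\mathbb E\mu_j+\mathbb E\,v_j^\top\Gamma^{-1}v_j .$$

Finally, $M_k\succ0$ means that $\sum_jv_jv_j^\top/\lambda_j\preceq\Gamma+D^{-1}\preceq\Sigma$. If $G$ has rows $g_i^\top$, then $\operatorname{diag}(w)G=\sum_jv_jg_{i_j}^\top$. So (K4) gives $\operatorname{sens}_w(C)^2\le\sum_j\lambda_j$ for every outcome. Taking expectations proves the lemma. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $v_j=e_{i_j}/(kp_{i_j})$. Whenever $\Sigma\succeq D^{-1}+\Gamma$, the sensitivity produced by Algorithm 1 satisfies

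$$\Delta^2\le\mathbb E_\pi\operatorname{sens}_w(C)^2\le\operatorname{tr}D+\frac1k\operatorname{tr}(P^{-1}\Gamma^{-1}).\tag{5}$$

(a) Let $D^{-1}$ and $\Gamma$ be the two terms of (3). Then $\Gamma^{-1}=\sqrt k\,P^{1/2}HP^{1/2}$, so

$$\Delta^2\le\sum_i\|a_i\|+\frac{\operatorname{tr}H}{\sqrt k}.$$

We also have

$$\|B\|_F^2=\operatorname{tr}(AD^{-1}A^\top)+\frac{\operatorname{tr}(H^{-1}H^2)}{\sqrt k}=\sum_i\|a_i\|+\frac{\operatorname{tr}H}{\sqrt k}.$$

Both right-hand sides equal $\sqrt n\,(\mathcal E_{\rm full}+\mathcal E_{\rm one}/\sqrt k)$, which proves (a).

(b) By (K5), there is a diagonal $D_0\succeq C^\top C$ with trace $\Delta_{\rm full}^2$. Thus $\Sigma\succeq\theta D_0^{-1}+(1-\theta)\Sigma$ for $0<\theta<1$. Taking $D=D_0/\theta$ and $\Gamma=(1-\theta)\Sigma$ in (5) gives

$$\Delta^2\le\frac{\Delta_{\rm full}^2}\theta+\frac{\Delta_{\rm one}^2}{(1-\theta)k}.$$

Now apply (K2). ∎

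**Proof of Corollary 1.** Theorems 1 and 2(a) give (1). For $A=I$ and $k=n$, both terms equal $\sqrt n$, and so does $\mathcal E_k$.

For the upper bound, let $s=n-1$, $t=s^{3/2}/\sqrt k$ and $A=\operatorname{diag}(t,1,\dots,1)$. Given $C$, put $x=\|c_1\|$ and $y=\sum_{i>1}\|c_i\|$. Since $\Sigma_{ii}\ge\|c_i\|^{-2}$, Jensen's inequality gives

$$\|B\|_F^2\ge\frac{t^2}{x^2}+\frac{s^3}{y^2}.$$

The first inequality in (4), with $q_1\le1$ and $\sum_{i>1}q_i\le k$, gives $\Delta^2\ge x^2+y^2/k$. By Cauchy–Schwarz, $\sqrt n\,\mathcal E_k\ge t+s^{3/2}/\sqrt k=2t$.

On the other hand, $\sqrt n\,\mathcal E_{\rm full}=t(1+\sqrt{k/s})$, and Hölder's inequality gives

$$\frac{\sqrt n\,\mathcal E_{\rm one}}{\sqrt k}=\frac{(t^{2/3}+s)^{3/2}}{\sqrt k}=t(1+k^{-1/3})^{3/2}.$$

Both are $(1+o(1))t$ when $k\to\infty$ and $n/k\to\infty$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Run DISR with Algorithm 1. The weights are independent with mean $\mathbf 1$, so

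$$\mathbb E\|A(X-\bar G)\|_F^2\le\frac1{N^2}\sum_u\mathbb E\|BC\operatorname{diag}(w_u)G_u\|_F^2\le\frac{\|B\|_F^2\Delta^2}N .$$

The Gaussian noise adds $\|B\|_F^2\Delta^2\tau^2$. Since $1/(N\tau^2)=2\rho N/d$, Theorem 2(a) gives the claim.

**Lower bound.** Fix an algorithm with finite worst-case error $\mathcal R$. Put $\eta=\xi^{1/5}$. We may assume $\eta<1/2$, since otherwise $\epsilon_0\ge1$. Let $\sigma=\sqrt{1-\eta^2}$. For a random matrix, $\|\cdot\|_{L^2}$ denotes the root mean square of its Frobenius norm.

**Step 1 (The data).** Let $L\in\mathbb R^{n\times n}$ have unit rows; we choose it in Steps 4 and 5. Let $\Xi_0,\dots,\Xi_N$ be independent standard Gaussian $n\times d$ matrices, and put

$$V_u=\eta\,\Xi_0+\sigma\,\Xi_u,\qquad\Theta=\frac{\eta L\Xi_0}{\sqrt d},\qquad\Psi=Y-A\Theta .$$

Let $G_u$ be $LV_u/\sqrt d$ with its rows clipped to norm 1.

An unclipped row $g$ has law $\mathcal N(0,I_d/d)$. Clipping moves it by at most $\frac12\big|\|g\|^2-1\big|$, which has root mean square at most $d^{-1/2}$. So each row of $\bar G-\Theta$ has $L^2$ norm at most $N^{-1/2}+d^{-1/2}$. The triangle inequality gives

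$$\frac{\|\Psi\|_{L^2}}{\sqrt n}\le\mathcal R+\mathcal E_{\rm full}\,(N^{-1/2}+d^{-1/2}).\tag{6}$$

**Step 2 (Privacy).** Let $K_u=\mathbb E[\Xi_u\mid Q,Y,\Xi_0]$. Let $\Xi_{-u}$ denote all the other Gaussian matrices, including $\Xi_0$.

By zCDP, the law of $(Q,Y)$ has Kullback–Leibler divergence at most $\rho$ from its law on the dataset with $G_u=0$. That dataset is a function of $\Xi_{-u}$. Since $\Xi_u$ is independent of $\Xi_{-u}$, the mutual information satisfies

$$I(\Xi_u;Q,Y,\Xi_0)\le I(\Xi_u;Q,Y\mid\Xi_{-u})\le\rho .$$

A law with mean $K$ has divergence at least $\|K\|_F^2/2$ from the standard Gaussian, by the Donsker–Varadhan inequality with a linear test function. Applying this to the conditional law of $\Xi_u$ gives

$$\|K_u\|_{L^2}^2\le2\rho.\tag{7}$$

**Step 3 (Correlation).** Let $\Lambda=\sigma^{-1}\sum_{u\ge1}\Xi_u-\eta^{-1}\Xi_0$. Its entries are uncorrelated with those of every $V_u$. By Gaussianity, $\Lambda$ is independent of $V=(V_1,\dots,V_N)$, and hence of $(V,Q,Y)$.

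The matrix $\Xi_0$ is a constant multiple of $\sum_uV_u-\sigma^2\Lambda$. Therefore

$$\mathbb E[\Xi_0\Lambda^\top\mid V,Q,Y]=\mathbb E[\Xi_0\Lambda^\top]=-\frac d\eta I,\qquad\mathbb E[\Psi\Lambda^\top\mid V,Q,Y]=\sqrt d\,AL .$$

For any matrix $M$ determined by $Q$, it follows that $\sqrt d\,\mathbb E\langle AL,M\rangle=\mathbb E\langle\Psi,M\Lambda\rangle$. Both $\Psi$ and $M$ are functions of $(Q,Y,\Xi_0)$. Conditioning on this triple and applying Cauchy–Schwarz gives

$$\sqrt d\,\mathbb E\langle AL,M\rangle\le\|\Psi\|_{L^2}\Big(\frac1\sigma\Big\|M\sum_uK_u\Big\|_{L^2}+\frac1\eta\|M\Xi_0\|_{L^2}\Big).\tag{8}$$

**Step 4 (The full-batch term).** Let $L$ have rows $a_i^\top/\|a_i\|$, and take $M=I$. Then $\langle AL,M\rangle=\sqrt n\,\mathcal E_{\rm full}$. Since $k\le n$, we have $\|\Xi_0\|_{L^2}=\sqrt{nd}\le N\sqrt{2\rho\xi}$. By (7) and (8),

$$\tau\,\mathcal E_{\rm full}\le\frac{\|\Psi\|_{L^2}}{\sqrt n}\Big(\frac1\sigma+\frac{\sqrt\xi}\eta\Big).\tag{9}$$

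**Step 5 (The one-epoch term).** Now take $L=I$. We claim that row $i$ of $K_u$ is almost surely zero when $(u,i)\notin Q$.

To see this, fix the algorithm's coins and all Gaussian variables except row $i$ of $\Xi_u$. This row affects only row $i$ of $G_u$, and the run does not depend on it until it is read. So for any bounded function $\chi$, the variable $\chi(Q,Y,\Xi_0)\mathbf 1\{(u,i)\notin Q\}$ does not depend on the row. Its product with the row therefore has mean zero, which proves the claim.

Let $N_i$ be the number of examples whose row $i$ is read, and set $W=\operatorname{diag}(N_i+\eta kN/n)$. Then $\operatorname{tr}W\le(1+\eta)kN$. Take $M=OW^{-1/2}$, where $O$ is the orthogonal polar factor of $AW^{-1/2}$. By (2),

$$\langle A,M\rangle=\|AW^{-1/2}\|_*\ge\frac{\sqrt n\,\mathcal E_{\rm one}}{\sqrt{(1+\eta)kN}} .$$

By the claim, row $i$ of $\sum_uK_u$ has at most $N_i\le W_{ii}$ nonzero summands. Cauchy–Schwarz and (7) then give the first bound below, and $W\succeq(\eta kN/n)I$ gives the second:

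$$\Big\|M\sum_uK_u\Big\|_{L^2}^2\le\sum_u\|K_u\|_{L^2}^2\le2\rho N,\qquad\|M\Xi_0\|_{L^2}^2\le\frac{n^2d}{\eta kN}=\frac{2\rho N\xi}\eta .$$

Substituting into (8),

$$\tau\,\frac{\mathcal E_{\rm one}}{\sqrt k}\le\frac{\|\Psi\|_{L^2}}{\sqrt n}\sqrt{1+\eta}\,\Big(\frac1\sigma+\frac{\sqrt\xi}{\eta^{3/2}}\Big).\tag{10}$$

**Step 6 (Combination).** We have $\sqrt\xi/\eta^{3/2}=\eta$. So the factors multiplying $\|\Psi\|_{L^2}/\sqrt n$ in (9) and (10) are both at most

$$\frac{1+\eta}{\sqrt{1-\eta}}\le\frac1{1-2\eta}.$$

Inequality (6) holds for both choices of $L$. Hence

$$\mathcal R\ge(1-2\eta)\,\tau\max\Big\{\mathcal E_{\rm full},\frac{\mathcal E_{\rm one}}{\sqrt k}\Big\}-\mathcal E_{\rm full}\,(N^{-1/2}+d^{-1/2}).$$

Dividing by $\tau$ proves the theorem. ∎

### A.4 Proofs of Theorem 4 and Corollary 2

Write $f(S)=\operatorname{sens}_S(C)$. By (K3), $f$ is monotone and subadditive, and $f(\{i\})\le\kappa$.

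**Lemma 2 (Rebalancing).** *If some order satisfies $\sum_rf(S_r)^2\le b\bar m^2$, then some order has sensitivity at most $3\max\{\kappa,\sqrt2\,\bar m\}$.*

*Proof.* Let $h=\sqrt2\,\bar m$. Call a pattern of the given order *heavy* if $f>h$, and *light* otherwise.

For a heavy pattern $S$, give step $i\in S$ the mass $D^S_{ii}$ from (K5). Start from singletons, and keep merging two pieces whenever their total mass is at most $h^2$. Let $J_1,\dots,J_t$ be the final pieces. Each is a singleton or has mass at most $h^2$, so $f(J_l)\le\max\{\kappa,h\}$.

Any two final pieces have total mass above $h^2$. For $t\ge2$, averaging over pairs gives

$$t\le\frac{2f(S)^2}{h^2}=\frac{f(S)^2}{\bar m^2}.$$

This also holds for $t=1$, because $S$ is heavy. So the values of $t$ sum to at most $b$ over all heavy patterns. The values of $t-1$ then sum to at most the number of light patterns. We can therefore give each heavy pattern its own $t-1$ light patterns $U_1,\dots,U_{t-1}$.

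We rearrange these $t$ patterns into new patterns $S'_1,\dots,S'_t$. Consider an epoch, and suppose the step of $S$ in this epoch lies in $J_r$. List the steps that the $t$ patterns have in this epoch in the order

$$U_1,\dots,U_{r-1},\ S,\ U_r,\dots,U_{t-1},$$

and give the $l$-th of them to $S'_l$. The new patterns partition the same steps as the old ones. Moreover, $S'_l\subseteq J_l\cup U_{l-1}\cup U_l$, where $U_0=U_t=\emptyset$. Hence $f(S'_l)\le\max\{\kappa,h\}+2h$. Unused light patterns are kept unchanged. ∎

We also use the following concentration inequality.

**Lemma 3 (Boucheron et al., 2000).** *Let $F\ge0$ be a function of independent random variables, and let $F_j$ be a function of all of them except the $j$-th. Suppose that $0\le F-F_j\le1$ and $\sum_j(F-F_j)\le F$. Then, for $t>0$,*

$$\Pr[F\ge\mathbb EF+t]\le\exp\Big(-\frac{t^2}{2\mathbb EF+2t/3}\Big).$$

**Proof of Theorem 4.** (a) Some pattern contains the longest column. By (K3), $\sum_rf(S_r)^2\ge\|C\|_F^2$ and $\sum_rf(S_r)\ge\Delta_{\rm full}$.

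(b) Let $S$ be a uniformly random pattern. Apply Lemma 1 with $v_j=be_{i_j}$, where $i_j$ is uniform in epoch $j$. Whenever $\Sigma\succeq D^{-1}+\Gamma$, this gives

$$\mathbb Ef(S)^2\le\frac{\operatorname{tr}D}{b^2}+\frac{\operatorname{tr}\Gamma^{-1}}b.\tag{11}$$

Choose $D$ and $\Gamma$ as in the proof of Theorem 2(b). By (K2), $\mathbb Ef(S)^2\le m^2$. Each pattern of a uniformly random order is uniform, so some order has $\sum_rf(S_r)^2\le bm^2$. Now apply Lemma 2.

(c) Take $F=f(S)/\kappa$ and $F_j=f(S\setminus\{i_j\})/\kappa$. If $U$ attains the maximum in (K3) for $S$, then

$$0\le F-F_j\le\frac{\|U^\top c_{i_j}\|}\kappa\le1,\qquad\sum_j\frac{\|U^\top c_{i_j}\|}\kappa=F.$$

We also have $\mathbb EF\le m/\kappa$. Apply Lemma 3 with $t=\sqrt{2\ell\,\mathbb EF}+2\ell/3$, and take a union bound over the $b$ patterns. When examples are reshuffled individually, take it over their $N$ patterns. ∎

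**Proof of Corollary 2.** For the lower bound, multiply Theorem 4(a) by $\|B\|_F$. Then use the definition of $\gamma_F$, (K1), and the inequality $\|B\|_F\Delta_{\rm full}\ge\sum_i\|a_i\|$ from A.1.

For the upper bound, let $C_0$ attain $\gamma_F(A)$, scaled so that its longest column has norm $2\sqrt\Phi$. Set

$$D=b\operatorname{diag}(\|a_i\|),\qquad\Gamma=b^{-1/2}(A^\top A)^{-1/2},\qquad\Sigma=D^{-1}+\Gamma+(C_0^\top C_0)^{-1}.$$

Then

$$\|B\|_F^2=\frac1b\sum_i\|a_i\|+\frac{\|A\|_*}{\sqrt b}+\frac{\gamma_F(A)^2}{4\Phi}\le\frac94\Phi .$$

Since $C^\top C\preceq C_0^\top C_0$, we have $\kappa\le2\sqrt\Phi$. By (11), $\mathbb Ef(S)^2\le2\Phi$. Lemma 2 gives an order of sensitivity at most $6\sqrt\Phi$. Its product with $\|B\|_F$ is at most $9\Phi$. ∎

### A.5 Proof of Corollary 3

Let $A=A_{\alpha,\beta}$, $x=1/T_\alpha$ and $y=1/T_\beta$, so that $1/n\le x\le y\le1$. Let $h(z)=\sum_jh_jz^j$ be the generating function of $A$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

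**Upper bounds.** For $z=e^{-1/n+\mathrm i\theta}$ with $|\theta|\le\pi$, we have $|h(z)|\lesssim1/\big((x+|\theta|)(y+|\theta|)\big)$. Let $\nu$ be the squared norm of the first column of $A^{1/2}$. Parseval's identity for $h$ and $\sqrt h$ on this circle gives

$$\|a_1\|^2\lesssim\int_0^\infty\frac{d\theta}{(x+\theta)^2y^2}=\frac1{xy^2},\qquad\nu\lesssim\int_0^\infty\frac{d\theta}{(x+\theta)(y+\theta)}\lesssim\frac{\log(2y/x)}y .$$

The upper bounds follow from $\mathcal E_{\rm full}\le\sqrt n\,\|a_1\|$ and, taking uniform $p$, from $\mathcal E_{\rm one}\le\|A\|_*\le n\nu$.

**Lower bound on $\mathcal E_{\rm full}$.** For $j\le T_\alpha/2$, Bernoulli's inequality gives

$$h_j\ge\alpha^j\sum_{l=0}^j\beta^l\ge\frac14\min\{j+1,\ T_\beta/2\}.$$

At least half of the columns contain all these coefficients. Each such column has norm $\gtrsim T_\beta\sqrt{T_\alpha}$.

**Lower bound on $\mathcal E_{\rm one}$.** For any $p$ and any orthonormal vectors $u_r$, Jensen's inequality gives

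$$\|AP^{-1/2}\|_*=\operatorname{tr}\big((A^{-\top}PA^{-1})^{-1/2}\big)\ge\sum_r\frac1{\|P^{1/2}A^{-1}u_r\|}\ge\sum_r\frac1{\|A^{-1}u_r\|_\infty}.$$

Let $\phi_l(t)=\cos\big(\pi l(t-\frac12)/n\big)$. For $1\le r\le(n-1)/2$, the vectors $u_r=(\phi_{2r-1}-\phi_{2r})/\sqrt n$ are orthonormal on $[n]$.

The matrix $A^{-1}$ applies the filter $(1-\alpha z)(1-\beta z)$ with zero initial values. On a sinusoid of frequency $\omega\ge0$, this filter has gain at most $(x+\omega)(y+\omega)$. The formula for $u_r$ has size $O(n^{-1/2}(r/n)^2)$ at $t=0$ and $t=-1$. Replacing these two values by zero changes the output by the same order. Thus

$$\|A^{-1}u_r\|_\infty\lesssim n^{-1/2}(x+r/n)(y+r/n).$$

Since $x\ge1/n$ and the summand below is decreasing in $r$,

$$\mathcal E_{\rm one}\gtrsim\sum_r\frac1{(x+r/n)(y+r/n)}\gtrsim n\int_0^1\frac{d\theta}{(x+\theta)(y+\theta)}\ge\frac n{2y}\log\Big(1+\frac yx\Big).$$

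**Multi-epoch error.** The rate for $\mathcal E_k/b$ now follows from (1), and $\mathcal E^{\rm sep}\ge\mathcal E_k/b$.

For the upper bound on $\mathcal E^{\rm sep}$, we restart the mechanism in each epoch, as in Kairouz et al. (2021). Let $A_{(j)}$ consist of the columns of epoch $j$. Its diagonal block has $\gamma_F\le\sqrt b\,\nu$, by the square root factorization. The part below this block has rank at most 2, because its rows satisfy a linear recurrence of order 2. Factoring that part through an orthonormal basis of its range gives $\gamma_F\le\sqrt2\,\|a_1\|$.

By (K2), we can therefore write $A_{(j)}=B_jC_j$, where the columns of $C_j$ have norm at most 1 and $\|B_j\|_F\le\sqrt b\,\nu+\sqrt2\,\|a_1\|$. A separated set meets each epoch at most once. So the block diagonal matrix with blocks $C_j$ has sensitivity at most $\sqrt k$. Hence

$$\mathcal E^{\rm sep}\le\sqrt k\,\nu+\frac{\sqrt2\,k\|a_1\|}{\sqrt n},$$

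which is the stated rate. ∎

### A.6 Proof of Proposition 1

Let $O_1,\dots,O_k$ be orthogonal $b\times b$ matrices with $O_k=I$. Let $A_0$ have $(O_1\ \cdots\ O_k)$ in its last $b$ rows and zeros elsewhere. Both workloads have the form $A_0+\epsilon I$, which is lower triangular and invertible for $\epsilon>0$. We let $\epsilon\to0$.

(a) Take all $O_j=I$, and let $b\ge k$. Let $V\in\mathbb R^{n\times b}$ have the indicators of the cyclic patterns as its columns. If the cyclic order has sensitivity $s$, then $\|CV\|_F\le\sqrt b\,s$. By (K1),

$$\|B\|_F\,s\ge\frac{\|AV\|_*}{\sqrt b}\longrightarrow k\sqrt b .$$

On the other hand, $\gamma_F(A_0)\le\sqrt b$, $\|A_0\|_*=b\sqrt k$, and the columns of $A_0$ are unit vectors. So $\Phi(A)\to\sqrt{kb}$. Corollary 2 gives the claim for small $\epsilon$.

(b) Choose the $O_j$ so that every entry of $O_j^\top O_l$, for $j\ne l$, has magnitude at most $1/k$. Independent Haar matrices $O_1,\dots,O_{k-1}$ have this property with probability tending to 1 as $b\to\infty$.

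Take $C^\top C=A_0^\top A_0+\epsilon I$. A separated set meets each epoch at most once, so its squared sensitivity is at most $k(1+\epsilon)+k-1\le2k$ for small $\epsilon$. Since $A_0$ has rank $b$, we also have $\|A'C^{-1}\|_F\le\sqrt b+\sqrt{n\epsilon}$. Hence $\mathcal E^{\rm sep}(A')\le\sqrt2+o(1)$.

Now let $A'=BC$, where $C$ is $b$-banded and has sensitivity $s$ under minimum separation. The columns of $C$ in epoch $j$ are supported on the rows of epochs $j$ and $j+1$. So each column of $B$ enters at most two of the column blocks $A'_{(j)}$. By (K1), Cauchy–Schwarz, and Theorem 4(a) for the cyclic order,

$$\sum_j\|A'_{(j)}\|_*\le\sqrt2\,\|B\|_F\|C\|_F\le\sqrt{2b}\,\|B\|_F\,s .$$

The left-hand side tends to $kb$. The error is therefore at least $\sqrt{k/2}-o(1)$, which gives the claim for small $\epsilon$. ∎
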